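# The Zero-Temperature Limit of the Soft HJB Equation Can Be Logarithmically Slow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The soft Hamilton–Jacobi–Bellman (HJB) equation regularizes optimal control by a Kullback–Leibler penalty of strength $1/\beta$, taken relative to a Gaussian mixture. We determine the resulting bias for a fully actuated Brownian state in any dimension, with running cost $c_0|x|^2+\frac12|x|^2|a|^2$. For the expected cost there is an explicit critical horizon. Below it, the bias is polynomially small in $\beta$. Above it, the bias is asymptotic to $2\pi^2\Theta(x)/\log^2\beta$, with $\Theta(x)>0$, for every initial state and every fixed mixture of isotropic Gaussians with means of linear growth. If a state-independent mixture of $K\le\beta^{1/2}\log^{-3/2}\beta$ isotropic Gaussians is tuned to the temperature, the best bias above the critical horizon has order $(K\beta)^{-2/3}$. For a time-weighted version of the cost, started at the origin, we prove the sharp logarithmic law for increasing convex utilities with bounded second derivative.

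## 1 Introduction

Continuous-time reinforcement learning often replaces a control problem by an entropy-regularized one. The replacement is useful for the original problem only if its bias becomes small at a reasonable temperature $1/\beta$. The familiar estimates give a bias of order $1/\beta$, up to logarithmic factors.

Halperin [1] derived a soft HJB equation for distributional control with a state-dependent action cost $\frac12c_1(x)|a|^2$, where $c_1\ge0$, and a Gaussian mixture as the behavioral policy. His experiments take $c_1(x)$ proportional to $|x|^2$. He observed that the limit $\beta\to\infty$ formally gives the classical HJB equation and a deterministic policy, and that the mixture weights disappear from the problem.

This paper asks how far that observation can be made quantitative. For the running cost of those experiments, we show that the values converge but that no polynomial rate holds in general. We also determine how much a better mixture can help.

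The mechanism is as follows. Holding a Brownian state in a stationary density $u^2$ with the drift $\nabla u/u$ has an action cost per unit time of
$$\frac12\int_{\mathbb R^N}|x|^2|\nabla u|^2\,dx\ \ge\ \frac{N^2}{8}.$$
This is a weighted Hardy inequality. Its constant is approached only by densities spread over many scales of $|x|$, and using $L$ logarithmic scales costs an extra $\pi^2/(2L^2)$. A Gaussian behavioral policy makes the scales below $\beta^{-1/2}$ too expensive, so only $L=\frac12\log\beta$ scales are available. We turn this stationary picture into bounds for all history-dependent policies on a finite horizon.

Sect. 2 states the results and computes the excess cost of a policy. Sects. 3 and 4 prove the upper and lower bounds. Sect. 5 treats nonlinear utilities and two consequences, and Sect. 6 summarizes.

### 1.1 Contributions of this work

For the fully actuated model of Sect. 2.1, we obtain the following.

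- For the expected cost above the critical horizon, we find the bias with its sharp constant. It has order $1/\log^2\beta$, so accuracy $\varepsilon$ requires $\log\beta$ of order $\varepsilon^{-1/2}$. The soft-optimal policy is suboptimal by the same amount when its penalty is not counted.
- In the same regime, we find the order of the best bias over state-independent isotropic Gaussian mixtures. To recover the rate $\beta^{-1}\log\beta$, order $\beta^{1/2}\log^{-3/2}\beta$ components are necessary and sufficient.
- We show that the limiting HJB equation has a polynomial solution which is the value function below the critical horizon and is not the value function above it.
- For a time-weighted cost started at the origin, we prove the sharp logarithmic law for distributional objectives, including $U(z)=z^2$.

### 1.2 Related work

#### 1.2.1 The bias of entropy regularization

Wang, Zariphopoulou and Zhou [2] introduced exploratory control and solved its linear-quadratic case. Kim and Yang [3] proved zero-temperature convergence for deterministic systems with compact action sets.

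The closest quantitative results are [4, 5]. Tang, Zhang and Zhou [4] proved convergence for exploratory HJB equations that are Lipschitz in the gradient, and obtained the rate $\beta^{-1}\log\beta$ for a temperature control problem. Sethi, Šiška and Zhang [5] treated exit time problems with bounded coefficients. Under additional conditions, their bias is linear in the temperature up to logarithmic factors. Pham, Zhang and Zhu [6] balance such a bias against time discretization.

Our Hamiltonian falls outside the assumptions of [4, 5], although the noise is nondegenerate and the cost is a polynomial. We know of no earlier sharp logarithmic law for this bias, and of no earlier matching bounds in the number of mixture components.

#### 1.2.2 Degenerate costs and narrow behavioral policies

Zhang, Yang and Meng [7] study linear-quadratic problems with degenerate control weights, where the infimum may be unattained. Their weights do not depend on the state. Rudner et al. [8] show that narrow Gaussian behavioral policies can make training gradients explode. Our results concern the exact optimum and do not depend on a training method.

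#### 1.2.3 Hardy's inequality and cutoffs

The best constant in the weighted Hardy inequality and its non-attainment are classical; see Catrina and Wang [9]. Our test functions come from the ground-state substitution and from the dual formula for Fisher information, as in the work of Donsker and Varadhan [10]. A correction proportional to $\pi^2/\log^2$, caused by a cutoff and computed with a sine profile, is known from Brunet and Derrida's work on traveling fronts [11].

## 2 Soft control with a vanishing action cost

### 2.1 The model

States and actions lie in $\mathbb R^N$, with $N\ge1$. A *policy* is a progressively measurable process $\pi_t$ of probability measures on actions, defined on any filtered space with a Brownian motion $W$. Its means $m_t$ must satisfy $\int_0^T|m_t|\,dt<\infty$ almost surely. It may depend on the whole history, including the accumulated cost.

As in [1], the drift and the cost are averaged over actions:
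$$dx_t=m_t\,dt+dW_t,\qquad x_0=x,\qquad Z=\int_0^T\!\!\int c(x_t,a)\,\pi_t(da)\,dt,$$
$$c(x,a)=c_0|x|^2+\tfrac12|x|^2|a|^2,\qquad c_0>0. \tag{1}$$
The behavioral policy is
$$\pi_0(\cdot\,|\,x,t)=\sum_{k=1}^K\omega_k\,\mathcal N\big(u_k(x,t),\sigma_k^2I\big),\qquad \omega_k,\sigma_k>0,\quad |u_k(x,t)|\le C(1+|x|). \tag{2}$$
Write $\mathrm{KL}_t=\mathrm{KL}(\pi_t\,\|\,\pi_0(\cdot|x_t,t))$. The soft and classical values are
$$J_\beta(x)=\inf\mathbb E\Big[U(Z)+\frac1\beta\int_0^T\mathrm{KL}_t\,dt\Big],\qquad J_\infty(x)=\inf\mathbb E\,U(Z).$$
This is the problem of [1] with $\mu_0=0$, $\mu_1=\sigma=I$ and no discounting. We work with these definitions directly, so no uniqueness theorem for a PDE is needed.

For $U(z)=z$, the zero-temperature equation of [1], written in terms of the horizon, is
$$\partial_TJ=c_0|x|^2+\tfrac12\Delta J-\frac{|\nabla J|^2}{2|x|^2},\qquad J|_{T=0}=0.$$
It has the polynomial solution
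$$P_T(x)=c_0T|x|^2+\tfrac12Nc_0T^2-\tfrac23c_0^2T^3 .$$

### 2.2 Main results

The critical horizon is $T_*=N/(4c_0)$. Limits are taken as $\beta\to\infty$ with $N,c_0,T,x$ fixed.

**Theorem 1 (a fixed mixture).** *Let $U(z)=z$ and fix a behavioral policy (2).*

*(a) If $T<T_*$, then $J_\infty=P_T$ and $J_\beta(x)-J_\infty(x)=O(\beta^{-\zeta/2})$, where $\zeta=\min\{\frac12,\,2c_0(T_*-T)\}$.*

*(b) If $T>T_*$, then $J_\infty(0)=P_T(0)+\frac23c_0^2(T-T_*)^3$, and no policy attains $J_\infty(0)$. For every $x$,*
$$J_\beta(x)-J_\infty(x)=\frac{2\pi^2\,\Theta(x)+o(1)}{\log^2\beta}. \tag{3}$$
*The constant $\Theta(x)$, defined in (8), does not depend on $\pi_0$ and satisfies*
$$\int_0^{T-T_*}e^{-|x|^2/(2t)}\,dt\le\Theta(x)\le T-T_*.$$
*Formula (3) also holds for $\mathbb EZ-J_\infty(x)$ under any policy whose soft objective is $J_\beta(x)+o(\log^{-2}\beta)$.*

Let $\mathcal G_K$ be the set of mixtures of at most $K$ isotropic Gaussians whose parameters do not depend on $(x,t)$. There is no bound on the means or variances.

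**Theorem 2 (the best mixture).** *Let $U(z)=z$, $T>T_*$ and $x\in\mathbb R^N$. There are $c,C>0$ such that, for all large $\beta$ and all $1\le K\le\beta^{1/2}\log^{-3/2}\beta$,*
$$c\,(K\beta)^{-2/3}\ \le\ \inf_{\pi_0\in\mathcal G_K}J_\beta(x)-J_\infty(x)\ \le\ C\,(K\beta)^{-2/3}.$$

The framework of [1] allows time-dependent costs, which we use for the distributional result.

**Theorem 3 (nonlinear utilities).** *Replace (1) by $c_0|x|^2+\frac12(T-t)|x|^2|a|^2$, with $c_0>N/4$ and any $T>0$. Put $z_*=N^2T^2/16$. Let $U\in C^2[0,\infty)$ be convex and nondecreasing, with $U''$ bounded and $U'(z_*)>0$. For every fixed behavioral policy (2),*
$$J_\infty(0)=U(z_*),\qquad J_\beta(0)-J_\infty(0)=\frac{\pi^2T^2\,U'(z_*)+o(1)}{\log^2\beta}.$$

### 2.3 The excess cost of a policy

Until Sect. 5 we take $U(z)=z$. It suffices to consider policies with $\mathbb EZ<\infty$. Let $\hat x=x/|x|$, with a fixed unit vector at $x=0$, and put
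$$Y_t=|x_t|^2,\qquad s_t=-\tfrac12\log Y_t,\qquad w_t=-x_t\cdot m_t-\tfrac N2 .$$
Then
$$dY_t=-2w_t\,dt+2\sqrt{Y_t}\,dB_t, \tag{4}$$
where $B=\int\hat x\cdot dW$ is a Brownian motion. Finite cost gives $\mathbb E\int_0^T(Y+w^2)\,dt<\infty$. Hence Itô's formula for a function with bounded $y$-derivative produces a true martingale.

Define
$$T_1=(T-T_*)_+,\qquad \kappa_t=\min\{2c_0(T-t),\,N/2\},$$
$$\Phi(t,y)=\tfrac12\kappa_ty+\tfrac12\int_t^T\kappa_u(N-\kappa_u)\,du,\qquad Q_t=\int\big|\,|x_t|\,a+\kappa_t\hat x_t\big|^2\pi_t(da).$$
Jensen's inequality gives $Q_t\ge(x_t\cdot m_t+\kappa_t)^2$, with equality for deterministic radial actions. In particular, $Q_t\ge w_t^2$ for $t<T_1$.

The drift of $\Phi(t,Y_t)$ is $-c_0Y_t1_{t>T_1}+\frac12\kappa_t^2+\kappa_t\,x_t\cdot m_t$. Adding the running cost and completing the square gives
$$\mathbb EZ=\Phi(0,|x|^2)+\mathbb E\int_0^T\big(c_0Y_t1_{t<T_1}+\tfrac12Q_t\big)\,dt. \tag{5}$$
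For $T<T_*$ we have $\Phi(0,|x|^2)=P_T(x)$, so $J_\infty\ge P_T$. For $T>T_*$, the term $c_0Y_t1_{t<T_1}$ pushes the state to the origin. The next lemma describes the cost of getting there.

**Lemma 4.** *Let $T_1>0$. There is a continuous $V\ge0$ on $[0,T_1]\times[0,\infty)$, of class $C^{1,2}$ on $[0,T_1)\times(0,\infty)$, such that*
$$V_t+2yV_{yy}-2V_y^2+c_0y=0,\qquad V(T_1,\cdot)=0,\qquad 0\le V_y\le c_0T_1. \tag{6}$$
*Moreover, for some $A$, we have $V(t,y)\le Ay/\log(e/y)$ whenever $0<y\le1$.*

*Proof.* Consider the equation on $1/n\le y\le n$ with source $c_0(y-1/n)$. Impose $V=0$ at $t=T_1$ and at $y=1/n$, and $V_y=0$ at $y=n$. Modify the square outside $[0,c_0T_1]$ so that it is smooth and globally Lipschitz. This uniformly parabolic semilinear problem has a classical solution, with $V_y$ continuous up to the boundary [12].

Comparison gives $0\le V\le c_0(T_1-t)(y-1/n)$. Thus $0\le V_y\le c_0(T_1-t)$ on the parabolic boundary. The function $v=V_y$ solves $v_t+2yv_{yy}+bv_y+c_0=0$ with $b$ bounded. By the maximum principle, the same bounds hold everywhere, and the modification is inactive.

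Let $\bar V(y)=\int_0^yA/\log(e/z)\,dz$. For large $A$ we have $\bar V(1)\ge c_0T_1$ and
$$2y\bar V''-2(\bar V')^2+c_0y=-\frac{2A(A-1)}{\log^2(e/y)}+c_0y\le0\qquad(0<y\le1).$$
Comparison on $[1/n,1]$ gives $V\le\bar V\le Ay/\log(e/y)$. Interior parabolic estimates give a subsequential limit as $n\to\infty$. The bound $0\le V\le c_0(T_1-t)y$ makes the limit continuous at the boundary. ∎

For $\rho>0$, let $\tau_\rho=T_1\wedge\inf\{t:Y_t\le\rho\}$. Itô's formula and (6) give, for $\tau=\tau_\rho$,
$$\mathbb E\int_0^\tau\big(c_0Y+\tfrac12w^2\big)dt=V(0,|x|^2)-\mathbb EV(\tau,Y_\tau)+\tfrac12\mathbb E\int_0^\tau(w-2V_y)^2dt. \tag{7}$$
Letting $\rho\to0$ in (5) and (7), we obtain
$$J_\infty(x)\ge J^\circ:=\Phi(0,|x|^2)+V(0,|x|^2).$$
Sect. 3 will show that equality holds.

Let $Y^*$ solve (4) from $|x|^2$ with $w=2V_y(t,Y^*)$, up to its first zero $\tau^*$. Define
$$\Theta(x)=\mathbb E\,(T_1-\tau^*\wedge T_1). \tag{8}$$
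The drift of $Y^*$ is nonpositive. By the comparison theorem, $Y^*$ lies below a squared Bessel process of dimension zero. That process is absorbed by time $t$ with probability $e^{-|x|^2/(2t)}$ [13, Chs. IX and XI]. This proves the bounds on $\Theta$ in Theorem 1.

## 3 Policies that hold the state near the origin

### 3.1 A deterministic policy

We construct a policy that acts only on the scales $s<S$, where $S$ is large. Put
$$s_0=3\log S,\qquad \rho=e^{-2s_0}=S^{-6},\qquad \theta=\frac{\pi}{S-s_0}.$$
On $(s_0,S)$, let $\varphi(s)$ be $\theta\cot(\theta(s-s_0))$ clipped to $[-N/2,1]$. Extend it by $1$ on the left and by $-N/2$ on the right. Then $\varphi$ is Lipschitz, and $-\varphi'-\varphi^2\le\theta^2$ almost everywhere.

Use the action $m_t=-\alpha_tx_t/|x_t|^2$, so that $w=\alpha-N/2$. Given $0<\zeta\le\frac12$, choose
$$\alpha_t=\begin{cases}N/2+2V_y(t,Y_t),&t<\tau_\rho\quad\text{(approach)},\\ N/2+\varphi(s_t),&\tau_\rho\le t<T_1\quad\text{(holding)},\\ \min\{\kappa_t,\,N/2-\zeta\}\,1_{s_t<S},&T_1\le t\le T\quad\text{(release)}.\end{cases}$$
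When $T<T_*$, only the release phase occurs. In every phase $0\le\alpha\le C$, and $\alpha=0$ when $s\ge S$. The drift is therefore bounded, so the controlled process exists by Girsanov's theorem. Also,
$$|m_t|\le Ce^{\min(s_t,S)},\qquad \mathbb EY_t\le|x|^2+NT. \tag{9}$$

**Lemma 5.** *If $T>T_*$ and $\zeta=S^{-3/4}$, then as $S\to\infty$,*
$$\mathbb EZ\le J^\circ+\frac{\pi^2\Theta(x)+o(1)}{2S^2}.$$
*If $T<T_*$ and $\zeta$ is as in Theorem 1(a), then $\mathbb EZ\le P_T(x)+Ce^{-2\zeta S}$.*

*Proof.* We bound the integral in (5) phase by phase.

*Approach.* By (7), this phase contributes at most $V(0,|x|^2)$. Here $Y=Y^*$, so $\mathbb E(T_1-\tau_\rho)\to\Theta(x)$.

*Holding.* Let $f(y)=\frac12\int_0^y\varphi(-\frac12\log z)\,dz$. Since $\varphi(s)\ge0$ for $s\le S/2$,
$$-\tfrac N4e^{-S}\le f(y)\le\tfrac12y.$$
The derivative $f'$ is Lipschitz, so Itô's formula applies. The drift of $f(Y)$ is $-\varphi^2-\frac12\varphi'$. Therefore
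$$\tfrac12w^2\,dt\le\tfrac12\theta^2\,dt-df(Y)+w\sqrt Y\,dB. \tag{10}$$
When $Y>\rho$ we have $w=1$, so the drift of $(Y-\rho)_+^2$ is $4\rho1_{Y>\rho}$. The phase starts with $Y\le\rho$. Localization and Fatou's lemma then give
$$\mathbb E\big[Y_t^2\,1_{\tau_\rho\le t<T_1}\big]\le2\rho^2+8\rho T=O(S^{-6}). \tag{11}$$
By (10) and (11), this phase contributes at most $\frac12\theta^2\,\mathbb E(T_1-\tau_\rho)+O(S^{-3})$.

*Release.* Here
$$Q_t\le(\kappa_t-N/2+\zeta)_+^2+\tfrac14N^2\,1_{s_t\ge S}.$$
The first term has integral $O(\zeta^3)$ when $T>T_*$. It vanishes in the other case.

For the second term, let $h(0)=0$ and $h'(y)=\min\{1,(e^{2S}y)^{-\zeta}\}$. The drift of $h(Y)$ equals $N$ when $s>S$. When $s<S$, it equals $(N-2\alpha-2\zeta)h'(Y)\ge0$. Since $0\le h(y)\le2e^{-2\zeta S}(1+y)$, (9) gives
$$N\,\mathbb E\int_{T_1}^T1_{s_t\ge S}\,dt\le\mathbb Eh(Y_T)\le Ce^{-2\zeta S}.$$
For $\zeta=S^{-3/4}$, both release terms are $o(S^{-2})$. Adding the phases and using $\theta\sim\pi/S$ proves the lemma. ∎

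Thus $J_\infty=P_T$ below the critical horizon, and $J_\infty(x)=J^\circ$ above it. In the latter case,
$$J_\infty(0)=\Phi(0,0)=P_T(0)+\tfrac23c_0^2T_1^3 .$$
By (5), a policy attaining this value would have $x_t=0$ throughout $[0,T_1]$. This is impossible because $x_t$ has nonzero quadratic variation.

### 3.2 Making the policy stochastic

Choose a component $j$ of $\pi_0$, possibly depending on the state. Replace the action $m_t$ by
$$\pi_t=\mathcal N(m_t,v_tI),\qquad v_t=(\sigma_j^{-2}+\beta Y_t)^{-1}.$$
The state process is unchanged, and the running cost increases by $\frac12NY_tv_t$. Since $\pi_0\ge\omega_j\mathcal N(u_j,\sigma_j^2I)$, the formula for the divergence between Gaussians gives
$$\tfrac12NY_tv_t+\frac{\mathrm{KL}_t}{\beta}\le\frac1\beta\Big[\log\frac1{\omega_j}+\frac N2\log(1+\beta\sigma_j^2Y_t)+\frac{|m_t-u_j|^2}{2\sigma_j^2}\Big]. \tag{12}$$
From now on, $L=\frac12\log\beta$.

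*Upper bounds in Theorem 1.* Take $j=1$. By (9), the expectation of (12) is $O((\log\beta+e^{2S})/\beta)$. For part (a), take $S=L/2$ in Lemma 5. For part (b), take $S=L-2\log L$. Then (12) contributes $O(L^{-4})$, and $\pi^2/(2S^2)\sim2\pi^2/\log^2\beta$. ∎

*Upper bound in Theorem 2.* Take $S=(K\beta)^{1/3}$ and
$$\omega_j=1/K,\qquad u_j=0,\qquad \sigma_j=e^{jS/K}\qquad(1\le j\le K).$$
At scale $s$, use $j=\lceil Ks/S\rceil$ clipped to $\{1,\dots,K\}$. Then $|m_t|\le C\sigma_j$ by (9), and $\sigma_j^2Y_t\le e^{2S/K}(1+Y_t)$. The restriction on $K$ gives $\log K\le\log\beta\le S/K$. So (12) contributes $O(S/(K\beta))$, while Lemma 5 contributes $O(S^{-2})$. Both are $O((K\beta)^{-2/3})$. ∎

## 4 Lower bounds for all policies

In this section $T>T_*$. We use the entropy inequality
$$\mathrm{KL}_t\ge\int F\,d\pi_t-\log\int e^F\,d\pi_0 . \tag{13}$$

### 4.1 Near-optimal policies approach the origin

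**Lemma 6.** *Let $\varepsilon\to0$, and consider policies with $\mathbb EZ\le J_\infty(x)+O(\varepsilon)$. Put $\rho=\varepsilon\sqrt{\log(1/\varepsilon)}$ and $\tau=\tau_\rho$. Then $\mathbb E(T_1-\tau)\to\Theta(x)$, and*
$$\mathbb EZ-J_\infty(x)\ge\mathbb E\int_\tau^{T_1}\big(c_0Y+\tfrac12Q\big)dt-o(\varepsilon). \tag{14}$$

*Proof.* Lemma 4 gives $V(\tau,Y_\tau)\le A\rho/\log(e/\rho)=o(\varepsilon)$. Hence (5) and (7) give (14), together with
$$\mathbb E\int_0^\tau(w-2V_y)^2dt=O(\varepsilon).$$
If $x=0$, then $\tau=0$ and we are done.

Otherwise, put $b=(w-2V_y)/\sqrt Y$ before $\tau$. Then
$$dY=-4V_y\,dt+2\sqrt Y\,(dB-b\,dt),\qquad \mathbb E\int_0^\tau b^2dt=O(\varepsilon/\rho)\to0 .$$
Set $b$ to zero after $\tau$, or earlier if $\int b^2dt$ reaches $1$. The latter event has probability $o(1)$.

Girsanov's theorem gives a measure under which $B-\int b\,dt$ is a Brownian motion. By Pinsker's inequality, this measure is within $o(1)$ of the original one in total variation. By pathwise uniqueness, $Y$ agrees until the cutoff with the solution $Y^*$ driven by the new Brownian motion. Thus the law of $\tau$ is within $o(1)$ of the law of $\tau_\rho$ for $Y^*$. The latter times increase to $\tau^*\wedge T_1$ as $\rho\to0$. ∎

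### 4.2 The time spent at each scale

Let $\psi\ge0$ be a fixed Lipschitz function on $[0,T_1]$ with $\psi(T_1)=0$. Let $\tau\le T_1$ be a stopping time with $Y_\tau\le\rho$ on $\{\tau<T_1\}$. Write
$$\langle F\rangle=\mathbb E\int_\tau^{T_1}\psi(t)F_t\,dt .$$
The next two lemmas use the dynamics (4) but not the form of the running cost.

**Lemma 7.** *Suppose $\langle w^2\rangle<\infty$. If $g\in C^1(\mathbb R)$ and $g'$ has compact support, then*
$$\big|\langle g'(s)+2wg(s)\rangle\big|\le C_\psi\|g\|_\infty\Big(\rho+\mathbb E\int_\tau^{T_1}Y\,dt\Big).$$

*Proof.* The function $f(y)=\int_0^yg(-\frac12\log z)\,dz$ is $C^2$ on $[0,\infty)$. It satisfies $|f(y)|\le\|g\|_\infty y$ and $2yf''(y)=-g'(s)$. Itô's formula for $\psi(t)f(Y_t)$ gives
$$\langle g'(s)+2wg(s)\rangle=\mathbb E\,\psi(\tau)f(Y_\tau)+\mathbb E\int_\tau^{T_1}\psi'(t)f(Y_t)\,dt .$$
The bound on $f$ finishes the proof. ∎

**Lemma 8.** *Fix a behavioral policy (2). Suppose that, as $\beta\to\infty$, we have $\rho=o(1/L)$ and*
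$$\mathbb E\int_\tau^{T_1}Y\,dt+\langle w^2\rangle+\beta^{-1}\langle\mathrm{KL}\rangle=O(L^{-2}).$$
*Then*
$$\tfrac12\langle w^2\rangle\ge\frac{\pi^2}{2L^2}\big(\langle1\rangle-o(1)\big).$$

*Proof.* We first show that little time is spent outside $0\le s\le L$. Clearly $1_{s<0}\le Y$. For $|x_t|\le1$, inequality (13) with linear $F$ gives $\mathrm{KL}_t\ge c|m_t|^2-C$.

If $s>L$ and $|w|\le N/4$, then $|x_t|^2<1/\beta$ and $|x_t\cdot m_t|\ge N/4$. In that case $|m_t|^2\ge N^2\beta/16$. For large $\beta$, it follows that $1_{s>L}\le C(w^2+\beta^{-1}\mathrm{KL})$. Thus
$$\langle1_{s\notin[0,L]}\rangle=o(1).$$

Fix $0<\vartheta<\pi$. On $[0,1]$, set $G(u)=\frac\vartheta2\tan(\vartheta(u-\frac12))$, so that $G'-2G^2=\vartheta^2/2$. Extend $G$ to a $C^1$ function on $\mathbb R$ with compactly supported derivative.

Apply Lemma 7 to $g(s)=G(s/L)/L$, and use $-2wg\le\frac12w^2+2g^2$. This gives
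$$\tfrac12\langle w^2\rangle\ge\langle g'-2g^2\rangle-o(L^{-2})\ge\frac1{L^2}\Big(\frac{\vartheta^2}2\langle1\rangle-C_\vartheta\langle1_{s\notin[0,L]}\rangle-o(1)\Big).$$
Let $\beta\to\infty$, and then let $\vartheta\uparrow\pi$. ∎

### 4.3 A fixed mixture

*Lower bound in Theorem 1(b).* Take policies whose soft objective is $J_\beta(x)+o(L^{-2})$. By Sect. 3.2, this is at most $J_\infty(x)+O(L^{-2})$. Lemma 6 applies with $\varepsilon=L^{-2}$, and (14) then verifies the hypotheses of Lemma 8.

For $\eta>0$, choose $\psi(t)=\min\{1,(T_1-t)/\eta\}$. Then $\langle1\rangle\ge\Theta(x)-\eta-o(1)$. Combining (14) with Lemma 8 gives
$$\mathbb EZ-J_\infty(x)\ge\frac{\pi^2}{2L^2}\big(\Theta(x)-\eta-o(1)\big).$$
Let $\eta\downarrow0$. Since the penalty is nonnegative, this bound and the upper bound prove (3), both for $J_\beta$ and for $\mathbb EZ$. ∎

### 4.4 A mixture tuned to the temperature

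A near-optimal policy has to visit many scales, and at scale $s$ it needs actions of size $e^s$. A single Gaussian, however wide, supplies essentially one scale of actions.

**Lemma 9.** *For $\pi_0\in\mathcal G_K$, let $\Lambda=\{\log(|u_k|+\sigma_k)\}_k$. If $t<T_1$ and $Q_t\le N^2/32$, then*
$$\mathrm{KL}_t\ge\tfrac14\operatorname{dist}(s_t,\Lambda)-C_N .$$

*Proof.* Let $a\sim\mathcal N(u,\sigma^2I)$, scaled so that $|u|+\sigma=1$. Then $\mathbb E|a|^{1/2}\le C_N$.

The projection of $a$ on $\hat u$ has law $\mathcal N(|u|,\sigma^2)$. Its density on $[-\frac14,\frac14]$ is bounded by an absolute constant, because either $\sigma\ge\frac12$ or $|u|\ge\frac12$. Hence $\mathbb E|a|^{-1/2}\le C$. Undoing the scaling and summing over components gives
$$\int\exp\big(\tfrac12\operatorname{dist}(\log|a|,\Lambda)\big)\,\pi_0(da)\le C_N .$$

If $Q_t\le N^2/32$, Chebyshev's inequality gives $N/4\le|x_t||a|\le3N/4$ with $\pi_t$-probability at least $\frac12$. On this event, $|\log|a|-s_t|\le C_N$. Now apply (13) with $F(a)=\frac12\operatorname{dist}(\log|a|,\Lambda)$. ∎

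*Lower bound in Theorem 2.* Put $\varepsilon=(K\beta)^{-2/3}$. If the bound fails, there is a sequence $\beta\to\infty$, with admissible $K$, mixtures and policies, whose soft objectives are $J_\infty(x)+o(\varepsilon)$.

Apply Lemma 6 and take $\psi(t)=T_1-t$. By (14),
$$\mathbb E\int_\tau^{T_1}(Y+Q)\,dt=o(\varepsilon),\qquad \beta^{-1}\langle\mathrm{KL}\rangle=o(\varepsilon). \tag{15}$$
Also, $\langle1\rangle=\frac12\mathbb E(T_1-\tau)^2\ge\Theta(x)^2/3$ for large $\beta$.

Given an interval $I$ of length $2R$, choose $g$ in Lemma 7 with $g'\ge1_I$ and $\|g\|_\infty\le4R$. Since $w^2\le Q$ and $\rho=O(\sqrt\varepsilon)$,
$$\langle1_{s\in I}\rangle\le CR\big(\langle|w|\rangle+\rho+\varepsilon\big)\le CR\sqrt\varepsilon .$$
Summing over the points of $\Lambda$ gives
$$\langle1_{\operatorname{dist}(s,\Lambda)\le R}\rangle\le CKR\sqrt\varepsilon .$$

Take $R=c/(K\sqrt\varepsilon)$ with a small fixed $c>0$. By (15), $\langle1_{Q>N^2/32}\rangle\to0$. So the set on which $\operatorname{dist}(s,\Lambda)>R$ and $Q\le N^2/32$ has weight at least $\Theta(x)^2/6$. Lemma 9 yields
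$$\langle\mathrm{KL}\rangle\ge\tfrac16\Theta(x)^2\,(R/4-C_N).$$
Finally, $R=c\beta\varepsilon=c(\beta/K^2)^{1/3}\ge c\log\beta\to\infty$. Hence $\beta^{-1}\langle\mathrm{KL}\rangle\ge c'\varepsilon$, which contradicts (15). ∎

## 5 Distributional control and consequences

### 5.1 Nonlinear utilities

*Proof of Theorem 3.* In this subsection set $T_1=T$, $\tau=0$ and $\psi(t)=T-t$. Define $Q$ with $\kappa\equiv N/2$. Itô's formula for $\frac14N\psi Y+\frac1{16}N^2\psi^2$ gives the pathwise identity
$$Z=z_*+\int_0^T\Big[\Big(c_0-\frac N4\Big)Y+\frac12\psi Q\Big]dt+\frac N2\int_0^T\psi\sqrt Y\,dB. \tag{16}$$

*Upper bound.* Use the holding rule of Sect. 3.1 on all of $[0,T]$, with $S=L-2\log L$, and randomize it as in Sect. 3.2. Randomization adds $O(1/\beta)$ to $Z$ on every path. By (12), the expected penalty is $O(L^{-4})$.

Multiply (10) by $\psi$ and integrate. Integration by parts gives
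$$-\int_0^T\psi\,df(Y)=-\int_0^Tf(Y)\,dt\le\tfrac14NTe^{-S}.$$
Together with (16), this yields
$$0\le Z\le z_*+\tfrac14\theta^2T^2+\xi,$$
where
$$\xi=C(e^{-S}+\beta^{-1})+\Big(c_0-\frac N4\Big)\int_0^TY\,dt+\int_0^T\psi\Big(\frac N2+w\Big)\sqrt Y\,dB .$$
Since $w$ is bounded, (11) shows that both $\mathbb E\xi$ and $\mathbb E\xi^2$ are $O(S^{-3})$. Monotonicity of $U$ and Taylor's formula give
$$J_\beta(0)\le U(z_*)+U'(z_*)\frac{\pi^2T^2}{4L^2}+o(L^{-2}).$$

*Lower bound.* Convexity gives $U(Z)\ge U(z_*)+U'(z_*)(Z-z_*)$. A finite objective therefore implies $\mathbb EZ<\infty$, and (16) gives
$$\mathbb EU(Z)\ge U(z_*)+U'(z_*)\Big[\Big(c_0-\frac N4\Big)\mathbb E\int_0^TY\,dt+\frac12\langle w^2\rangle\Big].$$
With the upper bound, this proves $J_\infty(0)=U(z_*)$.

It also shows that policies within $o(L^{-2})$ of $J_\beta(0)$ satisfy the hypotheses of Lemma 8 with $\rho=0$. Since $\langle1\rangle=T^2/2$, that lemma gives
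$$\tfrac12\langle w^2\rangle\ge\frac{\pi^2T^2-o(1)}{4L^2}.$$
The theorem follows from $4L^2=\log^2\beta$. ∎

### 5.2 A small PDE residual does not certify the value

Return to the cost (1), with $U(z)=z$ and $T>T_*$. For $\pi_0=\mathcal N(0,I)$, the soft HJB equation is
$$\partial_TJ=c_0|x|^2+\tfrac12\Delta J-\frac{|\nabla J|^2}{2(|x|^2+1/\beta)}+\frac N{2\beta}\log(1+\beta|x|^2).$$
The residual of $P_T$ in this equation has absolute value
$$\frac{2c_0^2T^2}{1+\beta|x|^2}+\frac N{2\beta}\log(1+\beta|x|^2).$$
It tends to zero in mean square under every fixed state distribution with finite second moment and no atom at the origin.

Nevertheless, $J_\beta(0)-P_T(0)\ge\frac23c_0^2(T-T_*)^3$ for every $\beta$. For $T>3T_*$, the polynomial is negative on a ball, although all costs are nonnegative. Wang et al. [14] showed that mean-square residuals can fail to control the error for HJB equations. Here the failure occurs at low temperature for a function that is quadratic in $x$, in every dimension.

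### 5.3 A flat reference measure does not help

One might try to remove the cutoff by replacing $\mathrm{KL}_t$ with the negative Shannon entropy of $\pi_t$, as in [2]. For the cost (1), with $U(z)=z$, $T>T_*$ and $x=0$, the value is then $-\infty$ at every positive temperature.

Indeed, randomize the policy of Sect. 3.1 with variance $1/(\beta Y_t)$. This adds a constant minus $Ns_t/\beta$ to the running objective. In the holding phase, $\langle w^2\rangle=O(S^{-2})$ and $\mathbb E\int_0^{T_1}Y\,dt=O(S^{-3})$. Lemma 7 with $\psi=T_1-t$, together with $1_{s<0}\le Y$, gives $\langle1_{s\le R}\rangle\to0$ for every fixed $R$. Since $s\ge-Y/2$, it follows from (9) that $\mathbb E\int_0^Ts_t\,dt\to\infty$ as $S\to\infty$. The remaining cost stays bounded.

## 6 Summary

The zero-temperature limit of the soft HJB equation admits no polynomial error bound over the model class of [1]. With full actuation and the running cost $c_0|x|^2+\frac12|x|^2|a|^2$, the bias in expected cost above the critical horizon is asymptotic to $2\pi^2\Theta(x)/\log^2\beta$. Tuning $K$ state-independent isotropic Gaussian components improves it to order $(K\beta)^{-2/3}$ and no further, in the range of Theorem 2.

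The proofs use full actuation and rotational symmetry. The numerical runs in [1] have fewer actions than states, so our theorems do not determine the bias of those runs. We have not treated the horizon $T=T_*$, or nonlinear utilities with the time-independent cost (1).
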